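\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\vp}{v_{\mathrm p}}
\newcommand{\qp}{q_{\mathrm p}}
\newcommand{\Dref}{\Delta^{\mathrm{ref}}}
\newcommand{\hact}{h_{\mathrm{act}}}
\newcommand{\hsen}{h_{\mathrm{sen}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BP}{\noindent\textbf{Proof. }}
\newcommand{\EP}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\begin{frontmatter}

\title{The minimum time headway in vehicle platoons with delays:\\ a separation theorem and an optimal spacing policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how short a time headway can be under actuation delay, disturbances and imperfect sensing. The follower is a linear vehicle with a known input delay. It knows its own state and observes its predecessor through arbitrary linear time-invariant sensors. Each link must satisfy an $L_2$ string stability inequality that includes disturbances, sensor errors and control effort. Under standard Riccati conditions and a finite estimation error, we prove that the minimum headway over all causal controllers, including nonlinear and time-varying ones, is a sum of two terms. One is the value of a linear-quadratic game for the delayed vehicle. The other is the Kalman error variance of the predecessor's position, less any preview. The minimum is attained by tracking a delayed spacing policy based on a worst-case prediction. For the usual third-order vehicle with radar and wireless communication, both terms are found in closed form.
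\end{abstract}

\end{frontmatter}

\section{Introduction}

The road capacity gained by platooning is governed by the time headway, which is the rate at which the steady-state gap between two vehicles grows with their speed. The headway cannot be chosen freely, because speed fluctuations must not grow along the platoon. How far it can be reduced is therefore a basic question in the design of spacing policies.

Most answers concern a given controller structure. Klinge and Middleton \cite{KM} compute the infimal headway for a given linear loop. Ma, Pagilla and Darbha treat three-gain controllers under an uncertain actuation delay \cite{MPD1} and under noisy communication \cite{MPD2}. Predictor feedback \cite{BL} and $H_\infty$ synthesis \cite{Ploeg} give string stable designs for a headway that is fixed beforehand. A recent overview of such bounds is given in \cite{Massow}. Limitations for whole classes of linear controllers are derived in \cite{SPH,MB,FS}. They identify situations in which amplification is unavoidable, but they do not give the best headway for a prescribed level of performance.

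Another line of work makes string stability a property of the spacing policy \cite{BJ,WB}. Wijnbergen, de Haan and Lefeber \cite{WHL} carry this idea over to vehicles with an actuation delay $\phi$ by letting the policy depend on predicted states of the follower. They obtain three policies that can be tracked exactly. The resulting string stable headways are $\phi$, at least $2\phi$, and, under their sufficient condition, at least $4\phi$. Their analysis has no disturbances on the followers and no sensor errors. It leaves open how to combine delayed with undelayed measurements, how to include criteria such as fuel use, and which policy is best.

In this paper, the headway is minimized over all policies and all causal controllers. The setting is a linear follower that knows its own state and its delay, together with a quadratic string stability requirement on each link. Four results are obtained.

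First, under Assumptions~\ref{as_game} and~\ref{as_sensor} below, the minimum headway separates as
\[
h^\star=\hact+\hsen .
\]
The term $\hact$ depends only on the vehicle and is given by two Riccati equations. The term $\hsen$ depends only on the sensors and is given by an estimation error variance. No coupling condition between the two appears.

Secondly, the lower bound is proved in the time domain. It holds for nonlinear, time-varying and adaptive controllers, even if they measure the disturbance.

Thirdly, the bound is attained by a linear controller that exactly tracks a delayed spacing policy. This policy is built from terms of the three kinds in \cite{WHL}, evaluated on a worst-case prediction. Every larger headway is achieved without measuring the disturbance.

Finally, both terms are computed for the vehicle model of \cite{WHL}. In the simplest case, control effort is not penalized, the disturbance gain is $\gamma>2\phi/\pi$, the range error has weight $\sigma$, and the predecessor's acceleration is received exactly with delay $\theta$. The infimal headway is then
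\begin{equation}\label{eq_headline}
\gamma\tan\frac{\phi}{\gamma}+\sigma\tanh\frac{\theta}{\sigma}.
\end{equation}

Two classical tools are used. The game with input delay and its completion of squares come from $H_\infty$ theory \cite{BB,Tadmor}. The estimator rests on the whiteness of innovations \cite{Kailath} and on the deterministic reading of the Kalman filter \cite{Willems}. We prove the versions that we need. To our knowledge, the identification of these two quantities with the minimum headway is new, as are the lower bound and the optimal policy.

Section~\ref{sec_problem} formulates the problem. Section~\ref{sec_design} contains the main theorem and the control design. Section~\ref{sec_analysis} derives the closed forms, which are evaluated numerically in Section~\ref{sec_numbers}. Section~\ref{sec_conclusion} concludes, and the longer proofs are collected in the Appendix.

\section{Motivation and problem formulation}\label{sec_problem}

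As in \cite{WB,WHL}, we study one follower behind a predecessor whose motion is arbitrary. All variables are deviations from cruising at a nominal speed and are zero for $t\le 0$. The predecessor has position $\qp$ and velocity $\vp$. The follower obeys
\begin{equation}\label{eq_model}
\dot q=v=Cx,\qquad \dot x(t)=Ax(t)+Bu(t-\phi)+Ed(t),
\end{equation}
with a scalar control $u$, a delay $\phi\ge0$ and a disturbance vector $d$. The gap is $\Delta=\qp-q$. We assume that there is a vector $\eta$ with
\[
A\eta=0,\qquad C\eta=1,
\]
so that $x=c\eta$, $u=0$ is cruising at speed $c$. The main example is the model of \cite{WHL} with a disturbance such as road grade or wind:
\begin{equation}\label{eq_third}
\dot q=v,\qquad \dot v=a+d,\qquad \tau\dot a(t)=-a(t)+u(t-\phi),\qquad \tau>0 .
\end{equation}
Here $x=(v,a)$ and $\eta=(1,0)$. Comfort and control effort are measured by
\[
z(t)=\big(Zx(t),\ \rho u(t-\phi)\big),\qquad Z\eta=0,\quad \rho>0 .
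\]
We write $Q=C^\top C+Z^\top Z$. For \eqref{eq_third} we take $Zx=\mu a$ with $\mu\ge0$.

Let $n$ be a vector of normalized sensor errors and put $w=(\vp,n)$. The follower observes its predecessor through
\begin{equation}\label{eq_sensor}
y(t)=\int_0^\infty G(s)\,w(t+p-s)\,ds ,
\end{equation}
where $G$ is a locally square integrable matrix function and $p\ge0$ is a preview time. This form is general for two reasons. The follower knows $q$, so relative measurements are equivalent to absolute ones. Moreover, all signals start from zero, so integrating a measurement does not change the information it carries. Hence \eqref{eq_sensor} covers measurements of range, velocity and acceleration, each with its own delay, linear dynamics and error. A preview $p>0$ arises when the predecessor transmits a command that has not yet taken effect.

An \emph{input} is a locally square integrable pair $(w,d)$ with $w=0$ before time $p$ and $d=0$ before time $0$. It \emph{settles at $c$} if $(\vp,n,d)=(c,0,0)$ for all large $t$. A \emph{controller} is any causal map from $(y,d)$ to a locally square integrable $u$. In particular, it may use $x$ and $q$. Neither linearity, continuity nor time invariance is required. We write $\|\cdot\|$ for the $L_2$ norm.

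\begin{mydef}\label{def_adm}
Let $\gamma>0$. A controller is \emph{admissible} if it has the following two properties.
\begin{enumerate}[$i)$]
\item For every compactly supported input,
\begin{equation}\label{eq_dss}
\|v\|^2+\|z\|^2\le\|\vp\|^2+\|n\|^2+\gamma^2\|d\|^2 .
\end{equation}
\item For every $c$ and every input that settles at $c$, we have $x(t)\to c\eta$ and $\int_{t-\phi}^tu^2\to0$.
\end{enumerate}
Its \emph{headway} is the supremum of $\limsup_{t\to\infty}\Delta(t)/c$ over all $c\ne0$ and all inputs that settle at $c$.
\end{mydef}

Without $z$, $n$ and $d$, inequality \eqref{eq_dss} is the usual $L_2$ string stability of velocities. The extra terms account for perturbations that enter at every vehicle. By causality, \eqref{eq_dss} extends to all square integrable inputs. Summing it over a platoon, whose vehicles may all differ, gives
\[
\|v_N\|^2+\sum_{i=1}^N\|z_i\|^2\le\|v_0\|^2+\sum_{i=1}^N\big(\|n_i\|^2+\gamma_i^2\|d_i\|^2\big),
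\]
a bound whose constants do not depend on the length $N$.

\begin{remark}
For identical linear time-invariant links and $z=0$, inequality \eqref{eq_dss} is also necessary for such a bound. Write $v_i=Tv_{i-1}+\Gamma\,(n_i,\gamma d_i)$ with $\Gamma\ne0$. The gain from all $(n_i,\gamma d_i)$ to $v_N$ is at most one for every $N$ if and only if $|\Gamma|^2\sum_{k\ge0}|T|^{2k}\le1$ at almost every frequency. This says $|T|^2+|\Gamma|^2\le1$, which is \eqref{eq_dss}.
\end{remark}

\begin{problem}\label{prb}
Find the smallest headway of an admissible controller, and a spacing policy whose tracking attains it.
\end{problem}

\section{Minimum headway and control design}\label{sec_design}

We first define the two terms of the answer. Put $W=\gamma^{-2}EE^\top$.

\begin{assumption}\label{as_game}
The pair $(Q,A)$ is detectable. The equation
\begin{equation}\label{eq_are}
A^\top X+XA+Q+X(W-\rho^{-2}BB^\top)X=0
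\end{equation}
has a solution $X\ge0$ for which $A_X=A+(W-\rho^{-2}BB^\top)X$ is Hurwitz. The equation
\begin{equation}\label{eq_dre}
-R'=A^\top R+RA+Q+RWR,\qquad R(\phi)=X,
\end{equation}
has a solution on $[0,\phi]$.
\end{assumption}

These are the familiar conditions for attenuating $d$ at level $\gamma$ in a single system with input delay \cite{Tadmor}. They do not involve the predecessor.

Call $w\in L_2(-\infty,0]$ \emph{hidden} if it has compact support and $\int_0^\infty G(s)w(t-s)\,ds=0$ for all $t\le0$. A hidden signal is a motion of the predecessor that is masked by sensor errors and delays. Define
\begin{equation}\label{eq_P}
P=\sup_{w\ \text{hidden}}\Big(2\int_{-\infty}^0\vp\,dt-\|w\|^2\Big).
\end{equation}

\begin{assumption}\label{as_sensor}
$P<\infty$.
\end{assumption}

On a window of length $L$, the supremum in \eqref{eq_P} is the squared distance from the functional $w\mapsto\int\vp$ to the span of the measurements. Letting $L\to\infty$ shows that $P$ is the stationary error variance of the Kalman estimate of $\qp(t+p)$ from $y|_{[0,t]}$ when $w$ is unit white noise. Our proofs use only \eqref{eq_P}. We set
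\[
\hact=\eta^\top R(0)\eta,\qquad \hsen=P-p,\qquad h^\star=\hact+\hsen .
\]

\begin{theorem}\label{th_main}
Consider \eqref{eq_model} and \eqref{eq_sensor} under Assumptions~\ref{as_game} and~\ref{as_sensor}. The smallest headway of an admissible controller is $h^\star$. More precisely, the following hold.
\begin{enumerate}[$i)$]
\item For every admissible controller, every $c\ne0$ and every $\eps>0$, there is an input that settles at $c$ and gives $\liminf_{t\to\infty}\Delta(t)/c\ge h^\star-\eps$.
\item There is a linear admissible controller for which $\Delta(t)\to h^\star c$ whenever the input settles at $c$.
\item For every $h>h^\star$, there is a linear admissible controller for which $\Delta(t)\to hc$ whenever the input settles at $c$, and which uses only $y$, $x$, $q$ and its own past commands.
\end{enumerate}
\end{theorem}

It suffices to prove the theorem for $p=0$. Indeed, replacing $w$ by $w(\cdot+p)$ removes the preview and leaves \eqref{eq_dss} unchanged. For an input that settles at $c$, it increases the gap by $pc$ at all large times. We take $p=0$ in the proofs of this section.

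\subsection{Estimate of the predecessor}

The first lemma replaces the predecessor by an estimate that the follower can compute. The velocity of the estimate has no more energy than $w$, and the estimate trails by $Pc$ in steady state.

\begin{lemma}\label{lem_filter}
Under Assumption~\ref{as_sensor}, there is $f\in L_2[0,\infty)$ such that
\[
\hat q(t)=\qp(t)-\int_0^tf(s)^\top w(t-s)\,ds
\]
has the following properties.
\begin{enumerate}[$i)$]
\item The value $\hat q(t)$ is a linear function of $y|_{[0,t]}$.
\item The signal $\hat q$ is locally absolutely continuous, and its derivative $\hat v$ satisfies $\|\hat v\|\le\|w\|$ for compactly supported $w$.
\item If the input settles at $c$, then $\hat v-c\in L_2[0,\infty)$ and $\qp(t)-\hat q(t)\to Pc$.
\end{enumerate}
\end{lemma}
\BP See the Appendix. \EP

\subsection{The optimal delayed spacing policy}

At time $t$, the commands that act during $[t,t+\phi]$ have already been issued, but the disturbance on that interval is unknown. We define the \emph{worst-case prediction} $\xi(s)$, $s\in[t,t+\phi]$, by
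\begin{equation}\label{eq_bvp}
\begin{aligned}
\xi'&=A\xi+W\lambda+Bu(s-\phi), & \xi(t)&=x(t),\\
\lambda'&=-Q\xi-A^\top\lambda, & \lambda(t+\phi)&=X\xi(t+\phi).
\end{aligned}
\end{equation}
The substitution $\lambda(s)=R(s-t)\xi(s)+\zeta(s)$ turns the second line into
\begin{equation}\label{eq_zeta}
\zeta'=-(A^\top+RW)\zeta-RBu(s-\phi),\qquad \zeta(t+\phi)=0 .
\end{equation}
Hence \eqref{eq_bvp} has a unique solution. It is linear in $x(t)$ and in $u|_{[t-\phi,t]}$, and the commands enter through integrals with bounded kernels. Below, $\xi$ and $\lambda$ always denote the solution belonging to the current time $t$.

The spacing policy is
\begin{equation}\label{eq_policy}
\Dref(t)=\eta^\top\lambda(t)=\int_t^{t+\phi}C\xi(s)\,ds+\eta^\top X\xi(t+\phi).
\end{equation}
The second equality holds because $\eta^\top\lambda'=-C\xi$. Thus the desired gap is the predicted distance travelled during the delay, plus a linear function of the predicted state. In steady state at speed $c$ it equals $\hact c$.

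We also define
\begin{align*}
V(t)&=\int_t^{t+\phi}\big(\xi^\top Q\xi+\rho^2u(s-\phi)^2-\lambda^\top W\lambda\big)ds+\xi(t+\phi)^\top X\xi(t+\phi),\\
\tilde u(t)&=\rho u(t)+\rho^{-1}B^\top X\xi(t+\phi),\qquad
\tilde d(t)=\gamma d(t)-\gamma^{-1}E^\top\lambda(t).
\end{align*}
Let $b$ and $g$ be the constant values of $\tilde u$ and $-\tilde d$ along the solution $x\equiv\eta$, $u\equiv0$, $d\equiv0$.

\begin{lemma}\label{lem_storage}
Under Assumption~\ref{as_game}, we have $b^2=1+|g|^2$. Along every solution of \eqref{eq_model}, from any initial state, $V\ge0$ and
\begin{align}
\dot V+v^2+|z|^2-\gamma^2|d|^2&=\tilde u^2-|\tilde d|^2,\label{eq_energy}\\
\tfrac{d}{dt}\Dref+v&=b\tilde u+g^\top\tilde d.\label{eq_momentum}
\end{align}
\end{lemma}
\BP See the Appendix. \EP

Identity \eqref{eq_energy} is the completion of squares known from \cite{Tadmor}. Identity \eqref{eq_momentum} is its derivative in the direction of a change of cruising speed. The policy is therefore half the derivative of the storage function $V$ with respect to speed.

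\medskip
\noindent\textbf{Proof of Theorem~\ref{th_main}, parts $ii)$ and $iii)$.}
Define the spacing error and an auxiliary signal by
\[
e=\hat q-q-\Dref,\qquad \hat u=(\hat v-g^\top\tilde d)/b .
\]
By \eqref{eq_momentum}, and by the Cauchy--Schwarz inequality with $b^2=1+|g|^2$,
\begin{equation}\label{eq_error}
\dot e=b(\hat u-\tilde u),\qquad \hat u^2\le\hat v^2+|\tilde d|^2 .
\end{equation}
For $k>0$, consider the controllers
\begin{align}
u(t)&=-\rho^{-2}B^\top X\xi(t+\phi)+\frac{k}{\rho b}e(t)+\frac1\rho\hat u(t),\label{eq_cA}\\
u(t)&=-\rho^{-2}B^\top X\xi(t+\phi)+\frac{k}{\rho b}e(t).\label{eq_cB}
\end{align}
Both are causal by Lemma~\ref{lem_filter}, and \eqref{eq_cB} does not use $d$. Each closed loop is a linear Volterra equation of the second kind for $u$ with a locally bounded kernel, so it has a unique solution.

Under \eqref{eq_cA} we have $\tilde u=\hat u+ke/b$, so $\dot e=-ke$. Hence $e\equiv0$ for every input, and $\tilde u=\hat u$. Under \eqref{eq_cB} we have $\tilde u=ke/b$, so
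\[
\frac{d}{dt}\frac{ke^2}{b^2}=2\tilde u(\hat u-\tilde u)\le\hat u^2-\tilde u^2 .
\]
Put $U=V$ in the first case and $U=V+ke^2/b^2$ in the second. In both cases $U\ge0$, and \eqref{eq_energy} and \eqref{eq_error} give
\begin{equation}\label{eq_diss}
\dot U+v^2+|z|^2\le\hat v^2+\gamma^2|d|^2 .
\end{equation}
Since $U(0)=0$ and $\|\hat v\|\le\|w\|$, inequality \eqref{eq_dss} follows.

Now let the input settle at $c$. For $\hat v=c$ and $d=0$, the loop has the equilibrium $x=c\eta$, $u=0$, $e=e_c$, at which $\tilde u=\hat u=bc$. Here $e_c=0$ for \eqref{eq_cA} and $e_c=b^2c/k$ for \eqref{eq_cB}. The deviations from this equilibrium satisfy the same linear equations, with $\hat v-c\in L_2$ in place of $\hat v$. Applying \eqref{eq_diss} to them shows that $u$ and $Q^{1/2}(x-c\eta)$ are in $L_2$. By detectability, $x-c\eta$ is in $L_2$ and tends to zero. Thus the controller is admissible and $\Dref\to\hact c$.

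It remains to find the limit of $e$. Under \eqref{eq_cA}, $e\equiv0$. Under \eqref{eq_cB}, $\dot e=-k(e-e_c)+b(\hat u-bc)$ with $\hat u-bc\in L_2$, so $e\to e_c$. By Lemma~\ref{lem_filter},
\[
\Delta=(\qp-\hat q)+\Dref+e\ \longrightarrow\ h^\star c+e_c .
\]
This proves $ii)$. The choice $k=b^2/(h-h^\star)$ proves $iii)$.
\EP

\subsection{No causal controller does better}

For a speed $c$, define the supply rate relative to $c$ by
\[
S_c=(\vp-c)^2+|n|^2+\gamma^2|d|^2-(v-c)^2-|z|^2 .
\]
Inequality \eqref{eq_dss} reads $\int_0^\infty S_0\,dt\ge0$. The gap enters through the identity
\begin{equation}\label{eq_galilei}
S_0=S_c+2c\dot\Delta .
\end{equation}
The next lemma shows that a suitable change of speed has a cost that no controller can avoid. The change begins with a motion that the sensors do not reveal. It continues with a disturbance that strikes before the first corrective command takes effect.

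\begin{lemma}\label{lem_transition}
Let Assumptions~\ref{as_game} and~\ref{as_sensor} hold. Fix an admissible controller, an input that settles at $c_0$, a speed $c_1\ne c_0$ and $\eps>0$. For every sufficiently large $t_0$, the input can be changed after time $t_0$ so that it settles at $c_1$ and
\[
\int_{t_0}^\infty S_{c_1}\,dt<-(h^\star-\eps)(c_1-c_0)^2 .
\]
The integral may equal $-\infty$.
\end{lemma}
\BP See the Appendix. \EP

\noindent\textbf{Proof of Theorem~\ref{th_main}, part $i)$.}
For the zero input, \eqref{eq_dss} forces $v=0$ and $z=0$. Apply Lemma~\ref{lem_transition} to this input with $(c_0,c_1)=(0,c)$ at some time $t_0$. This gives an input $\mathcal I$ that settles at $c$. By causality, $S_0=0$ on $[0,t_0]$ and $\Delta(t_0)=0$. For all large $T$,
\[
\int_{t_0}^TS_c\,dt\le-(h^\star-\eps)c^2 .
\]
For any such $T$ that is large enough, apply the lemma to $\mathcal I$ with $(c_0,c_1)=(c,0)$ at time $T$. The resulting input has compact support, and its response agrees with the response to $\mathcal I$ on $[0,T]$. By \eqref{eq_dss} and \eqref{eq_galilei},
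\[
0\le\int_0^\infty S_0\,dt=\int_{t_0}^TS_c\,dt+2c\Delta(T)+\int_T^\infty S_0\,dt\le2c\Delta(T)-2(h^\star-\eps)c^2 .
\]
Hence the response to $\mathcal I$ satisfies $\Delta(T)/c\ge h^\star-\eps$ for all large $T$.
\EP

\begin{remark}
Part $i)$ holds for each $c\neq0$ separately, so nonlinear spacing policies give no advantage. If the steady-state gap of an admissible controller is a function $D(c)$, then $D(c)/c\ge h^\star$ for all $c\ne0$.
\end{remark}

\begin{remark}
Inequality \eqref{eq_dss} also gives robustness. Let $p=0$ and $\phi>0$, and suppose that a model error is represented by a disturbance with $\gamma|d|\le|z|$ at all times. By causality, \eqref{eq_dss} holds on each interval $[0,T]$, so $\int_0^Tv^2\le\int_0^T(\vp^2+|n|^2)$. For example, a time-varying engine constant $\tau(t)$ with $|\tau/\tau(t)-1|\le\delta$ corresponds to $E=B$ and $d=(\tau/\tau(t)-1)(u(t-\phi)-a)$. It is covered by $\mu=\rho=\sqrt2\,\gamma\delta$, provided Assumption~\ref{as_game} holds for these weights. We do not claim that the resulting headway is minimal for this class of model errors.
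\end{remark}

\section{Analysis of spacing policies}\label{sec_analysis}

We now compute the two terms of $h^\star$ for the vehicle and the sensors considered in \cite{WHL}.

\subsection{The actuation headway}

\begin{theorem}\label{th_act}
Consider \eqref{eq_third} with $z=(\mu a,\rho u(\cdot-\phi))$, $\rho>0$, and sensors that satisfy Assumption~\ref{as_sensor}. Suppose that there is $\alpha\in(0,\pi/2)$ with
\begin{equation}\label{eq_alpha}
\cos\alpha=\sqrt{1-\frac{\rho^2+\mu^2}{\gamma^2}}-\frac{\rho\tau}{\gamma^2},\qquad \alpha+\frac\phi\gamma<\frac\pi2 .
\end{equation}
Then Assumption~\ref{as_game} holds and
\[
\hact=\gamma\tan\Big(\alpha+\frac\phi\gamma\Big).
\]
With $\psi(s)=\alpha+(\phi-s)/\gamma$, the policy \eqref{eq_policy} is
\begin{equation}\label{eq_explicit}
\Dref(t)=\hact\,v(t)+\frac{1}{\cos\psi(0)}\Big(\gamma\int_0^\phi\sin\psi(s)\,a(t+s)\,ds+\rho\tau\,a(t+\phi)\Big).
\end{equation}
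If there is no such $\alpha$, then no admissible controller has a finite headway.
\end{theorem}
\BP See the Appendix. \EP

The values $a(t+s)$ in \eqref{eq_explicit} are determined by past commands, so the predictor of \cite{WHL} suffices to evaluate the policy. For $d=0$, letting $\gamma\to\infty$ in \eqref{eq_explicit} gives
\[
\Dref(t)=\int_t^{t+\phi}v(s)\,ds+h_v\,v(t+\phi)+h_a\,a(t+\phi),\qquad h_v=\sqrt{\rho^2+\mu^2+2\rho\tau},\quad h_a=\rho\tau .
\]
These are the predicted terms of the delayed constant, constant headway and extended policies of \cite{WHL}, added together.

Dropping the penalty $z$ isolates the cost of the delay.

\begin{corollary}\label{cor_tan}
Consider \eqref{eq_third} with sensors that satisfy Assumption~\ref{as_sensor}, and omit $z$ from \eqref{eq_dss}. If $\gamma>2\phi/\pi$, the infimum of the headways of admissible controllers is
\[
\gamma\tan(\phi/\gamma)+\hsen .
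\]
If $\gamma\le2\phi/\pi$, no admissible controller has a finite headway.
\end{corollary}
\BP
Let $\gamma>2\phi/\pi$. A controller that is admissible with $z$ is admissible without it. Taking $\mu=0$ and $\rho\to0$ in Theorem~\ref{th_act} gives $\alpha\to0$, which proves the upper bound.

For the lower bound, take $\rho=0$, $Q=C^\top C$ and $X=0$. As in the proof of Theorem~\ref{th_act}, equation \eqref{eq_dre} has a solution on $[0,\phi]$, and $\eta^\top R(0)\eta=\gamma\tan(\phi/\gamma)$. In the proof of Lemma~\ref{lem_transition}, set all starred signals to zero for $s>\phi$. Since $\lambda^*(\phi)=0$, that proof and the proof of part $i)$ of Theorem~\ref{th_main} remain valid.

Finally, a controller that is admissible for some $\gamma\le2\phi/\pi$ is admissible for every larger gain. The lower bound tends to infinity as the gain decreases to $2\phi/\pi$.
\EP

The engine constant $\tau$ does not appear in this limit. For $\phi>0$ and $p=0$, the limit exceeds $\phi$ for every finite $\gamma$. Hence no admissible controller achieves the headway $\phi$ of the delayed constant spacing policy, although that policy is string stable in the absence of disturbances. With $\hsen=0$, the infimal gain at headway $h$ behaves like $\phi^{3/2}/\sqrt{3(h-\phi)}$ as $h\downarrow\phi$. At $h=2\phi$ it is approximately $0.858\,\phi$.

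\subsection{The sensing headway}

Let the radar measure range and range rate without delay, and let the predecessor's acceleration arrive with delay $\theta\ge0$:
\begin{equation}\label{eq_cacc}
y_1=\Delta+\sigma n_1,\qquad y_2=\dot\Delta+\sigma_vn_2,\qquad y_3(t)=\dot v_{\mathrm p}(t-\theta)+\nu n_3(t).
\end{equation}
Here $\sigma,\sigma_v>0$ and $\nu\ge0$. These sensors take the form \eqref{eq_sensor} with $p=0$ after the follower's own motion is added to $y_1$ and $y_2$, these two signals are integrated once, and $y_3$ is integrated twice.

\begin{theorem}\label{th_sen}
Let $m=\sqrt{1+\sigma_v^{-2}}$. The sensors \eqref{eq_cacc} satisfy Assumption~\ref{as_sensor}, and
\[
\hsen=\frac\sigma m\tanh\Big(\frac{\theta}{m\sigma}+\operatorname{arcosh}\big(1+m^2\sigma\nu\big)\Big).
\]
Without $y_2$, the formula holds with $m=1$. Without $y_3$, we have $\hsen=\sigma/m$.
\end{theorem}
\BP See the Appendix. \EP

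Corollary~\ref{cor_tan} and the case $m=1$, $\nu=0$ give \eqref{eq_headline}. The theorem also gives the exact value of communicating the acceleration. It lowers the minimum headway by $\sigma/m-\hsen$, whatever the dynamics and the actuation delay of the follower. This saving decays exponentially in $\theta/(m\sigma)$.

\section{Numerical illustration}\label{sec_numbers}

We evaluate the formulas with the values $\phi=0.15$~s, $\tau=0.067$~s and $\theta=0.02$~s reported in \cite{WHL}. The weights are illustrative, and no experiments were carried out. Table~\ref{tab} lists the actuation headway.

\begin{table}[ht]
\centering
\caption{Actuation headway in seconds. A dash means that no finite headway is possible.}\label{tab}
\begin{tabular}{|l|ccccc|}\hline
$\gamma$ [s] & $0.10$ & $0.15$ & $0.30$ & $0.50$ & $\to\infty$\\ \hline
No penalty $z$ & $1.410$ & $0.234$ & $0.164$ & $0.155$ & $0.150$\\
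$\rho=0.05$ s, $\mu=0$ & -- & -- & $0.322$ & $0.268$ & $0.246$\\ \hline
\end{tabular}
\end{table}

For a range sensor with $\sigma=0.1$~s and no range rate, the sensing headway is $0.100$~s without communication. It is $0.057$~s with $\nu=1$~s$^{-1}$ and $0.020$~s with $\nu=0$. The limit for any combination of weights and sensors is the sum of the two corresponding numbers.

\section{Conclusion and recommendations}\label{sec_conclusion}

For a linear follower that knows its state and its delay, the link requirement \eqref{eq_dss} leads to an exact minimum headway under Assumptions~\ref{as_game} and~\ref{as_sensor}. It is the sum of a game value and an estimation term. No causal controller improves on it, and a delayed spacing policy attains it. In this setting, the use of predicted states proposed in \cite{WHL} is therefore optimal, provided the prediction is made for the worst disturbance.

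Several questions remain. If the follower measures its own state with errors, we expect the two terms to become coupled. The exact limit for unknown or time-varying actuation delays is not determined here. Actuator saturation and collision avoidance call for criteria other than $L_2$ norms. Finally, a requirement on the platoon as a whole, in place of each link, may allow shorter headways when vehicles share information beyond their direct predecessor.

\section*{Appendix}

Throughout the Appendix, $p=0$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem_filter}.}
Let $\mathcal N\subset L_2[0,\infty)$ be the linear space of functions $\chi(s)=w(-s)$ with $w$ hidden. Put $\ell(\chi)=\int_0^\infty\chi_1$, where $\chi_1$ is the first component. Optimizing over scalar multiples in \eqref{eq_P} shows that $\ell$ has norm $\sqrt P$ on $\mathcal N$. By the Riesz representation theorem, there is $f$ in the closure of $\mathcal N$ with
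\[
\langle f,\chi\rangle=\ell(\chi)\quad\text{for all }\chi\in\mathcal N,\qquad \|f\|^2=P .
\]
If $y=0$ on $[0,t]$, then $\chi(s)=w(t-s)$ belongs to $\mathcal N$, and so $\hat q(t)=\ell(\chi)-\langle f,\chi\rangle=0$. By linearity, this proves $i)$.

By time invariance of the sensors, $\mathcal N$ is invariant under $\chi\mapsto\chi(\cdot+r)$ for $r\ge0$. Hence
\[
\langle f,\chi(\cdot+r)\rangle=\langle f,\chi\rangle-\int_0^r\chi_1\qquad\text{for all }\chi\in\mathcal N .
\]
Both sides are continuous in $\chi\in L_2$. Letting $\chi\to f$ gives
\begin{equation}\label{eq_auto}
\langle f,f(\cdot+r)\rangle=P-\int_0^rf_1(s)\,ds,\qquad r\ge0 .
\end{equation}

Extend $f$ by zero to $\R$ and let $F(\omega)$ be its Fourier transform. The autocorrelation of $f$ is even and has Fourier transform $|F|^2$. By \eqref{eq_auto}, its derivative is $f_1(-r)-f_1(r)$. Therefore $\omega|F|^2=-2\operatorname{Im}F_1$ almost everywhere. With $\iota=(1,0,\dots,0)$, it follows that
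\[
|\iota-j\omega F|^2=1+2\omega\operatorname{Im}F_1+\omega^2|F|^2=1 .
\]
For compactly supported $w$, the distributional derivative of $\hat q$ is obtained from $w$ by the Fourier multiplier $(\iota-j\omega F)^\top$. Hence it is in $L_2$ and $\|\hat v\|\le\|w\|$. Local absolute continuity for a general input follows by truncation and causality. This proves $ii)$.

For $iii)$, write $w=c\iota+w'$ on $[0,\infty)$, where $w'$ has compact support. Then
\[
\qp(t)-\hat q(t)=c\int_0^tf_1(s)\,ds+\int_0^tf(s)^\top w'(t-s)\,ds .
\]
The last integral tends to zero because $f\in L_2$. For the same reason the left side of \eqref{eq_auto} tends to zero as $r\to\infty$, so $\int_0^tf_1\to P$. Finally, $\hat v-c$ is the sum of $-cf_1$ and the response to $w'$, and both are in $L_2$.
\EP

\noindent\textbf{Proof of Lemma~\ref{lem_storage}.}
Fix $t$, the state $x(t)$ and the commands on $[t-\phi,t]$. For a disturbance $d$ on $[t,t+\phi]$, let
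\[
J(d)=\int_t^{t+\phi}\big(v^2+|z|^2-\gamma^2|d|^2\big)ds+x(t+\phi)^\top Xx(t+\phi).
\]
Differentiating $x^\top Rx+2\zeta^\top x$ and using \eqref{eq_dre} and \eqref{eq_zeta} gives
\[
J(d)=x(t)^\top R(0)x(t)+2\zeta(t)^\top x(t)+J_0-\int_t^{t+\phi}\big|\gamma d-\gamma^{-1}E^\top(Rx+\zeta)\big|^2ds ,
\]
where $J_0$ depends only on the commands. The maximum is attained by $d=\gamma^{-2}E^\top\lambda$, for which $x=\xi$ and $J=V(t)$. Hence $V(t)\ge J(0)\ge0$. The formula also shows that adding $c\eta$ to $x(t)$ changes $V$ into
\begin{equation}\label{eq_shift}
V+2c\,\Dref+c^2\hact .
\end{equation}

We prove \eqref{eq_energy} for continuous $u$ and $d$. The general case follows by approximation in the integrated identity. The solution of \eqref{eq_bvp} is a fixed particular solution plus a homogeneous solution whose coefficients are continuously differentiable in $t$. Hence the partial derivatives $\xi_t,\lambda_t$ with respect to $t$ exist and solve the homogeneous equations. Let $L(s)$ be the integrand of $V$. Then
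\[
L_t=2\xi^\top Q\xi_t-2\lambda^\top W\lambda_t=-2(\lambda^\top\xi_t)' .
\]
Differentiate $V$ and use $\lambda=X\xi$ at $s=t+\phi$. The terms with $\xi_t$ at that endpoint cancel, which leaves
\[
\dot V=\big[L+2\xi^\top X\xi'\big]_{s=t+\phi}-\big[L-2\lambda^\top\xi_t\big]_{s=t}.
\]
By \eqref{eq_are}, the first bracket equals
\[
\xi^\top(Q+A^\top X+XA+XWX)\xi+2\xi^\top XBu(t)+\rho^2u(t)^2=\tilde u^2 .
\]
Differentiating the condition $\xi(t)=x(t)$ gives $\xi_t=\dot x-\xi'=Ed-W\lambda$ at $s=t$. So the second bracket equals
\[
v^2+|z|^2+\lambda^\top W\lambda-2\lambda^\top Ed=v^2+|z|^2+|\tilde d|^2-\gamma^2|d|^2 .
\]
This proves \eqref{eq_energy}.

Adding $c\eta$ to a solution of \eqref{eq_model} gives another solution. It has the same $z$ and $d$, while $v$, $\tilde u$ and $\tilde d$ become $v+c$, $\tilde u+cb$ and $\tilde d-cg$, and $V$ becomes \eqref{eq_shift}. Apply \eqref{eq_energy} to this solution and compare powers of $c$. The linear terms give \eqref{eq_momentum}, and the quadratic terms give $1=b^2-|g|^2$.
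\EP

\noindent\textbf{Proof of Lemma~\ref{lem_transition}.}

\emph{Step 1: a disturbance that no control can counter.}
On $[0,\phi]$, let $(\xi^*,\lambda^*)$ solve \eqref{eq_bvp} with $t=0$, $x(0)=\eta$ and zero commands, and put $u^*=0$. For $s>\phi$, continue by
\[
(\xi^*)'=A_X\xi^*,\qquad \lambda^*=X\xi^*,\qquad u^*=-\rho^{-2}B^\top\lambda^* .
\]
Put $d^*=\gamma^{-2}E^\top\lambda^*$ on $[0,\infty)$. All these signals decay exponentially. By \eqref{eq_are}, the equation $(\lambda^*)'=-Q\xi^*-A^\top\lambda^*$ holds on all of $[0,\infty)$. Integrating the derivative of $\lambda^{*\top}\xi^*$ gives
\begin{equation}\label{eq_value}
\int_0^\infty\big(\xi^{*\top}Q\xi^*+\rho^2u^{*2}\big)ds-\gamma^2\|d^*\|^2=\lambda^*(0)^\top\eta=\hact .
\end{equation}

Let $\bar d=d^*$ on $[0,M]$ and $\bar d=0$ afterwards. Let $\bar x$ be any bounded solution of $\bar x'=A\bar x+B\bar u+E\bar d$. Integrating the derivative of $\lambda^{*\top}\bar x$ gives
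\[
\lim_{T\to\infty}\int_0^T\big(\xi^{*\top}Q\bar x+\rho^2u^*\bar u\big)ds=\lambda^*(0)^\top\bar x(0)+\int_0^\phi\lambda^{*\top}B\bar u\,ds+\gamma^2\|\bar d\|^2 .
\]
Combine this with \eqref{eq_value} and the inequalities $\bar x^\top Q\bar x\ge2\xi^{*\top}Q\bar x-\xi^{*\top}Q\xi^*$ and $\bar u^2\ge2u^*\bar u-u^{*2}$. The result is
\begin{equation}\label{eq_tangent}
\begin{aligned}
\int_0^\infty\big(\bar x^\top Q\bar x+\rho^2\bar u^2-\gamma^2|\bar d|^2\big)ds\ \ge\ &\hact+2\lambda^*(0)^\top(\bar x(0)-\eta)\\
&+2\int_0^\phi\lambda^{*\top}B\bar u\,ds-\gamma^2\int_M^\infty|d^*|^2ds .
\end{aligned}
\end{equation}
Fix $M$ so that $\gamma^2\int_M^\infty|d^*|^2<\eps/3$.

\emph{Step 2: the new input.}
Choose a hidden signal $w^\circ=(v^\circ,n^\circ)$, supported in some $[-L,0]$, with
\[
2\int v^\circ\,dt-\|w^\circ\|^2>P-\eps/3 .
\]
Put $\delta=c_1-c_0$. Let $t_0$ be later than the time at which the given input becomes constant, and put $t_1=t_0+L$. Keep the input up to $t_0$, and continue it by
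\[
(w,d)(t)=\begin{cases}
\big((c_0,0)+\delta w^\circ(t-t_1),\ 0\big), & t_0<t\le t_1,\\[2pt]
\big((c_1,0),\ -\delta\bar d(t-t_1)\big), & t>t_1 .
\end{cases}
\]
The new input settles at $c_1$. Since $w^\circ$ is hidden, $y$ and $d$ are unchanged up to time $t_1$. By causality, so are $u$ and $x$. Part $ii)$ of Definition~\ref{def_adm}, applied to the original input, therefore gives
\begin{equation}\label{eq_quiet}
\sup_{t_0\le t\le t_1}|x(t)-c_0\eta|\to0,\qquad \int_{t_1-\phi}^{t_1}u^2\,dt\to0\qquad\text{as }t_0\to\infty .
\end{equation}

\emph{Step 3: the estimate.}
On $[t_0,t_1]$ we have $\vp-c_1=\delta(v^\circ-1)$ and $v-c_1=-\delta+o(1)$. Hence
\[
\int_{t_0}^{t_1}S_{c_1}\,dt\le\delta^2\int_{-L}^0\big((v^\circ-1)^2+|n^\circ|^2-1\big)dt+o(1)\le-\delta^2(P-\eps/3)+o(1).
\]
For $s\ge0$, put
\[
\bar x(s)=\frac{c_1\eta-x(t_1+s)}{\delta},\qquad \bar u(s)=-\frac{u(t_1+s-\phi)}{\delta}.
\]
These signals satisfy the equation of Step 1, and $\bar x$ is bounded because the new input settles at $c_1$. Moreover,
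\[
S_{c_1}(t_1+s)=-\delta^2\big(\bar x^\top Q\bar x+\rho^2\bar u^2-\gamma^2|\bar d|^2\big).
\]
By \eqref{eq_quiet}, $\bar x(0)\to\eta$ and $\int_0^\phi\bar u^2\to0$ as $t_0\to\infty$. So \eqref{eq_tangent} gives
\[
\int_{t_1}^\infty S_{c_1}\,dt\le-\delta^2(\hact-\eps/3)+o(1).
\]
Adding the two bounds proves the lemma.
\EP

\begin{remark}
The jumps of $\vp$ in this proof are not essential. Convolve the change in $w$ with a smooth probability density supported in a short interval $[0,\eps']$. The change stays hidden up to $t_1$, and its contribution to $\int S_{c_1}$ is altered by an arbitrarily small amount. Hence the lower bound also holds if Definition~\ref{def_adm} is imposed only for smooth $w$.
\end{remark}

\noindent\textbf{Proof of Theorem~\ref{th_act}.}
Here
\[
A=\begin{bmatrix}0&1\\0&-1/\tau\end{bmatrix},\qquad B=\begin{bmatrix}0\\1/\tau\end{bmatrix},\qquad E=\eta=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&\mu^2\end{bmatrix},
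\]
and $(Q,A)$ is observable. Put $r=\rho\tau$ and $\kappa=\sqrt{1-(\rho^2+\mu^2)/\gamma^2}$. In terms of $Y_1=1+X_{12}/\gamma^2$ and $Y_2=X_{22}/r^2+1/\tau$, equation \eqref{eq_are} reads
\[
1+\frac{X_{11}^2}{\gamma^2}=\frac{X_{12}^2}{r^2},\qquad X_{11}Y_1=X_{12}Y_2,\qquad \gamma^2(Y_1^2-\kappa^2)=r^2Y_2^2 .
\]
Take $X_{11}=\gamma\tan\alpha$, $X_{12}=r/\cos\alpha$ and $Y_2=\kappa X_{11}/r$. By \eqref{eq_alpha}, $Y_1=\kappa/\cos\alpha$, and all three equations hold.

The matrix
\[
A_X=\begin{bmatrix}X_{11}/\gamma^2&Y_1\\-X_{12}/r^2&-Y_2\end{bmatrix}
\]
has trace $-X_{11}\cos\alpha/r<0$ and determinant $\kappa/r>0$, so it is Hurwitz. The matrix $A_u=A-\rho^{-2}BB^\top X$ has trace $-Y_2<0$ and determinant $X_{12}/r^2>0$, so it is Hurwitz too. Equation \eqref{eq_are} can be written as
\[
A_u^\top X+XA_u=-Q-X(W+\rho^{-2}BB^\top)X\le0 ,
\]
which gives $X\ge0$.

The first entry of \eqref{eq_dre} is $-R_{11}'=1+R_{11}^2/\gamma^2$. Its solution $R_{11}(s)=\gamma\tan\psi(s)$ exists on $[0,\phi]$ by \eqref{eq_alpha}. Given $R_{11}$, the equation for $R_{12}$ is linear, and given $R_{12}$, so is the equation for $R_{22}$. Hence Assumption~\ref{as_game} holds and $\hact=\gamma\tan\psi(0)$.

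In \eqref{eq_bvp} we have $\xi_2=a$, $\xi_1'=a+\lambda_1/\gamma^2$ and $\lambda_1'=-\xi_1$. It follows that
\[
\frac{d}{ds}\Big(\cos\psi(s)\,\lambda_1(t+s)-\gamma\sin\psi(s)\,\xi_1(t+s)\Big)=-\gamma\sin\psi(s)\,a(t+s).
\]
At $s=\phi$, the expression in parentheses equals $r\,a(t+\phi)$. Integrating over $[0,\phi]$ and using $\Dref=\lambda_1(t)$ gives \eqref{eq_explicit}.

Finally, the formula for $\cos\alpha$ in \eqref{eq_alpha} is continuous and increasing in $\gamma\ge\sqrt{\rho^2+\mu^2}$. It starts at a negative value and tends to one. Hence \eqref{eq_alpha} is solvable exactly for $\gamma$ in an interval $(\gamma_0,\infty)$ with $\gamma_0>0$, and $\hact\to\infty$ as $\gamma\downarrow\gamma_0$. A controller that is admissible for some $\gamma\le\gamma_0$ is admissible for all larger gains. By Theorem~\ref{th_main}, its headway is infinite.
\EP

\noindent\textbf{Proof of Theorem~\ref{th_sen}.}
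First let $\nu>0$. A signal is hidden precisely when $n_1=-\qp/\sigma$, $n_2=-\vp/\sigma_v$ and $n_3(t)=-\dot v_{\mathrm p}(t-\theta)/\nu$ for $t\le0$. Writing $\chi$ for $\qp$, we obtain
\[
P=\sup_\chi\Big(2\chi(0)-\int_{-\infty}^0\Big(m^2\dot\chi^2+\frac{\chi^2}{\sigma^2}\Big)dt-\int_{-\infty}^{-\theta}\frac{\ddot\chi^2}{\nu^2}\,dt\Big).
\]
The supremum is over $\chi$ that vanish in the distant past and make the integrals finite. Without $y_2$, the same holds with $m=1$. Replacing $\chi$ by $\chi/m^2$ shows that $P$ is $m^{-2}$ times its value for the parameters $(1,m\sigma,m\nu)$ in place of $(m,\sigma,\nu)$. So we may assume $m=1$.

With $\beta=\sqrt{1+2/(\sigma\nu)}$, we have
\[
\frac{\ddot\chi^2}{\nu^2}+\dot\chi^2+\frac{\chi^2}{\sigma^2}
=\Big(\frac{\ddot\chi}{\nu}-\beta\dot\chi+\frac\chi\sigma\Big)^2+\frac{d}{dt}\Big(\frac{\beta\dot\chi^2}{\nu}-\frac{2\chi\dot\chi}{\sigma\nu}+\frac{\beta\chi^2}{\sigma}\Big).
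\]
The solutions that annihilate the square decay exponentially as $t\to-\infty$, so they can be cut off at arbitrarily small cost. The value $\dot\chi(-\theta)$ is free. Minimizing the boundary term over it shows that the infimal cost on $(-\infty,-\theta]$ is $\chi(-\theta)^2/\Pi_0$, where
\[
\Pi_0=\frac{\sigma\beta}{1+1/(\sigma\nu)}=\sigma\tanh\big(\operatorname{arcosh}(1+\sigma\nu)\big).
\]
On $[-\theta,0]$, let $\dot\Pi=1-\Pi^2/\sigma^2$ with $\Pi(-\theta)=\Pi_0$. Then
\[
\dot\chi^2+\frac{\chi^2}{\sigma^2}=\Big(\dot\chi-\frac\chi\Pi\Big)^2+\frac{d}{dt}\frac{\chi^2}{\Pi}.
\]
So the infimal total cost for a given $\chi(0)$ is $\chi(0)^2/\Pi(0)$. Maximizing over $\chi(0)$ gives
\[
P=\Pi(0)=\sigma\tanh\big(\theta/\sigma+\operatorname{arcosh}(1+\sigma\nu)\big).
\]

If $\nu=0$, a hidden motion vanishes up to time $-\theta$. For $\theta=0$ this gives $P=0$. For $\theta>0$, the least cost is $\chi(0)^2\coth(\theta/\sigma)/\sigma$, attained by a multiple of $\sinh((t+\theta)/\sigma)$, and so $P=\sigma\tanh(\theta/\sigma)$. Without $y_3$, the completion of squares with $\Pi\equiv\sigma$ applies on all of $(-\infty,0]$ and gives $P=\sigma$. Undoing the scaling completes the proof.
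\EP

\end{document}
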